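# On the optimal schedule of $L_2$ regularization in wide networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The $L_2$ parameter need not stay constant during training. We determine the best schedule for infinitely wide homogeneous networks trained by gradient flow on MSE loss. For every kernel, target and training budget, the schedule that minimizes the expected training loss is off at first and then acts in at most one window. For two-layer networks the window is a single rescaling of the weights. Under power-law spectra, we compute when the window opens and how much it improves the scaling exponent of the loss. We then analyze the AutoL2 heuristic of Lewkowycz and Gur-Ari. Over a range of hyperparameters it tunes itself to a $1/t$ schedule, and it attains the best rate available to any schedule that does not know the budget. Finally, for a finite noisy training set with a Gaussian process teacher, we give a decaying schedule that reaches the Bayes risk at the optimal rate, which no constant parameter can do.

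## 1 Introduction

$L_2$ regularization is usually applied with a fixed coefficient $\lambda$. Lewkowycz and Gur-Ari (2020), referred to below as LG, found that it acts on the time scale $1/\lambda$ and drew two practical rules from this. One is to choose $\lambda\propto 1/T$ for a training budget $T$. The other is AutoL2, which divides $\lambda$ by ten whenever the training loss goes up. LG also derived the equation obeyed by an infinitely wide network. They solved it for constant $\lambda$, while the case for AutoL2 rested on experiments.

That equation contains a trade-off. Shrinking the weights erases the random function present at initialization, which helps. It also shrinks the kernel permanently, which slows all later learning. The timing of regularization therefore matters. We ask which schedule is best, and how far the two rules of LG are from it.

### 1.1 Our contribution

We consider networks that are homogeneous of degree $k\ge2$, such as bias-free ReLU networks with $k$ layers, and set $p=2(k-1)/k\in[1,2)$.

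1. An optimal schedule never regularizes at the start, and never switches on twice. If $k=2$, it multiplies the weights by a constant once. If $k>2$, it acts on an interval, where $\lambda(t)$ equals a weighted mean eigenvalue of the current kernel divided by $k-2$.

2. Suppose that, without regularization, the initial function contributes $t^{-\alpha}$ to the loss and the target contributes $t^{-\beta}$, with $\alpha<\beta$. Then regularization should begin at the fraction $\frac{(k-1)\alpha}{k+(k-1)\alpha}$ of the budget. This fraction does not depend on the target.

**Applications.** With the same power laws we find the decay exponent of the loss under both rules of LG. In the table, $\bar\beta=\min(\beta,2)$.

| Schedule | Uses $T$ | Exponent | $k=2,\ \alpha=\frac12,\ \beta=4$ |
|---|---|---|---|
| $\lambda=0$ | no | $\alpha$ | $1/2$ |
| AutoL2 | no | $\psi=\dfrac{2\bar\beta}{2+p(\bar\beta-\alpha)}$ | $8/7$ |
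| Best constant | yes | $\chi(\bar\beta)$, up to a logarithm | $5/4$ |
| Optimal | yes | $\chi(\beta)=\dfrac{\beta(2+p\alpha)}{2+p\beta}$ | $5/3$ |

No single schedule beats the exponent $\psi$ at all late times. AutoL2 attains it without being told $k$, $\alpha$ or $\beta$. Since $\psi<\chi(\bar\beta)$, not knowing the budget costs a power of $T$.

**Related works.** The decaying kernel is due to LG, and absorbing $L_2$ into a rescaling of the weights follows Li and Arora (2020). Lyu et al. (2024), Boursier et al. (2025) and Kim (2027) analyze the $1/\lambda$ time scale in nonlinear models with constant $\lambda$. The harm done by the initial function is known from Zhang et al. (2020) and Chen et al. (2024). Velikanov and Yarotsky (2021) computed unregularized loss exponents.

On schedules, Golatkar et al. (2019) observed a critical period for weight decay, and Ash and Adams (2020) shrink the weights before retraining. Ferbach et al. (2026) propose $\lambda\propto1/t$ for language models. Vanishing regularization of convex flows is classical (Cominetti et al., 2008), as is the variational choice of training parameters (Saad and Rattray, 1997).

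Three ideas below have precedents in linear models. These are regularization as an average over stopping times (Neu and Rosasco, 2018), saturation of ridge regression (Neubauer, 1997), and the advantage of a known horizon for learning rate schedules (Ge et al., 2019). We know of no earlier determination of the optimal $L_2$ schedule for wide networks, and no earlier guarantee for AutoL2.

## 2 Theoretical results

Functions live in $L^2$ of the training distribution, which may be a finite sample or a population. We run gradient flow on $\frac12\|f-y\|^2+\frac12\lambda(t)\|\theta\|^2$, and define
$$a(t)=\exp\Big(-k\int_0^t\lambda\Big).$$
The rescaled weights $a^{-1/k}\theta$ feel no $L_2$ force, and their network function is $f/a$. If $\Theta$ is their Neural Tangent Kernel (Jacot et al., 2018), homogeneity gives
$$\frac{d}{dt}\frac{f_t}{a}=a^{p-1}\Theta(y-f_t),\qquad\text{equivalently}\qquad \frac{df_t}{dt}=a^p\,\Theta(y-f_t)-k\lambda f_t. \tag{1}$$
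At infinite width $\Theta$ is constant. For constant $\lambda$ this is Theorem 1 of LG. We take (1) with constant $\Theta$ as the definition of the model, and all our theorems concern it.

We assume that $\Theta$ is bounded and positive semidefinite, and that $y\neq0$ is orthogonal to $\ker\Theta$. The initial function $f_0$ is centered Gaussian with covariance $\Sigma$, where $0\ne\Sigma\preceq\Theta$. In NTK parameterization this inequality holds because $\Sigma$ is the last layer's contribution to $\Theta$.

A *schedule* is a nonincreasing, right-continuous function $a$ with values in $(0,1]$ and $a(0^-)=1$. We call a jump of $a$ a *pulse*. It multiplies all weights by a constant, and is the limit of a short interval with large $\lambda$. The first form of (1) still applies, with $f/a$ continuous and initially equal to $f_0$.

We write $L(t)=\|f_t-y\|^2$, and $\bar L(t)$ for its mean over $f_0$ with the schedule held fixed.

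**Theorem 1.** *For every $T>0$, some schedule minimizes $\bar L(T)$. Every minimizer other than $\lambda\equiv0$ acts only on an interval $[t_1,t_2]$ with $0<t_1\le t_2\le T$, and has the following form.*

*(i) If $k=2$, then $t_1=t_2$ and the schedule is a single pulse.*

*(ii) If $k>2$, there is no pulse before time $T$. For $t_1<t<t_2$,*
$$\lambda(t)=\frac{a(t)^p}{k-2}\,\frac{\langle \Delta,\Theta^2e^{-v\Theta}y\rangle}{\langle \Delta,\Theta e^{-v\Theta}y\rangle}>0,\qquad v=\int_t^Ta^p,\quad \Delta=y-\mathbb Ef_T. \tag{2}$$

*In both cases, $t_2<T$ whenever $\bar L(T)<\frac14(1-a(T))^2\|y\|^2$.*

Proofs are in the supplementary material. The main observation is that any schedule acts on the target like unregularized gradient flow stopped at a random time. The budget constrains the $L^p$ norm of the survival function of this time. Once two scalars are fixed, the problem is convex. Depth two is special because there $p=1$.

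A linear model has no such trade-off. Its kernel does not decay, so it is best to erase $f_0$ at time zero.

**Scaling laws.** Without regularization, $\bar L(t)=R(t)+B(t)$, where
$$R(u)=\mathbb E\|e^{-u\Theta}f_0\|^2,\qquad B(u)=\|e^{-u\Theta}y\|^2 .$$
We write $\asymp$ for equality up to constant factors. Theorems 2–5 assume
$$R(u)\asymp(1+u)^{-\alpha},\qquad B(u)\asymp(1+u)^{-\beta},\qquad 0<\alpha<\min(1,\beta),\quad\beta\ne2. \tag{3}$$

For example, take a ReLU network with inputs uniform on the unit sphere of $\mathbb R^d$, $d\ge4$. On spherical harmonics of degree $\ell$, the nonzero eigenvalues of $\Theta$ and $\Sigma$ are asymptotic to parity-dependent multiples of $\ell^{-d}$ and $\ell^{-d-2}$ (Bietti and Bach, 2021). Multiplicities grow as $\ell^{d-2}$, so $R(u)\sim c\,u^{-3/d}$ and $\alpha=3/d$.

**Theorem 2.** *Under (3), optimal schedules satisfy $\bar L(T)\asymp T^{-\chi(\beta)}$, and $t_2<T$ for large $T$. If moreover $R(u)\sim c\,u^{-\alpha}$, then*
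$$\lim_{T\to\infty}\frac{t_1}{T}=\frac{(k-1)\alpha}{k+(k-1)\alpha}.$$

For a two-layer ReLU network on the sphere, the prescription is to rescale the weights once, at time $3T/(2d+3)$. The unregularized exponent $3/d$ vanishes in high dimension. The optimal exponent tends to $k/(k-1)$ as $\beta\to\infty$, whatever the dimension.

## 3 Applications

**Optimal constant $L_2$.** In this model the rule $\lambda\propto1/T$ holds with a logarithmic correction.

**Theorem 3.** *Under (3), the best constant parameter and its loss satisfy*
$$\lambda_{\rm opt}\sim\frac{\bar\beta-\alpha}{k(2+p\bar\beta)}\,\frac{\log T}{T},\qquad \bar L(T)\asymp\Big(\frac{\log T}{T}\Big)^{\chi(\bar\beta)}.$$

A constant parameter thus loses a power of $\log T$ when $\beta<2$, and a power of $T$ when $\beta>2$.

**AutoL2: schedules without a budget.** If training may be stopped at any moment, one schedule has to keep the current loss small at all times. The next bound also covers feedback rules, because the schedule may depend on $f_0$.

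**Theorem 4.** *Assume (3). For almost every $f_0$, every schedule on $[0,\infty)$ satisfies $\limsup_{t\to\infty}t^{\psi}L(t)>0$.*

We use the gradient flow version of AutoL2, triggered by the loss. Its hyperparameters are an initial value $\lambda_0$, a decay factor $D>1$ and a refractory constant $\rho>0$. Stage $j\ge0$ uses $\lambda_j=\lambda_0D^{-j}$. It ends at the infimum of the times $t$, at least $\rho/\lambda_j$ after its start, at which continuing with $\lambda_j$ gives $L(t)>\min_{s\le t}L(s)$. The rule sees only the loss of its own run. Define
$$c_*=\frac{\bar\beta-\alpha}{k\,(2+p(\bar\beta-\alpha))},\qquad c_A=\max\Big(c_*,\frac{\rho}{\log D}\Big).$$

**Theorem 5.** *Assume (3). There is a deterministic $D_0$, equal to $1$ if $\beta>2$, with the following property. If $D>D_0$ and $2(k-1)c_A<1$, then for almost every $f_0$ and all sufficiently small $\lambda_0$, as $t\to\infty$,*
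$$\lambda(t)\asymp\frac1t,\qquad\int_0^t\lambda=c_A\log t+O(1),\qquad L(t)\asymp t^{-\bar\beta\,(1-2(k-1)c_A)} .$$
*In particular, $L(t)\asymp t^{-\psi}$ if $\rho\le c_*\log D$. If instead $2(k-1)\rho>\log D$, then $f_t\to0$.*

In the optimal range, the coefficient $c_*$ depends on none of the three hyperparameters. The loss rebounds only after the remnant of $f_0$ has become comparable to the bias caused by $\lambda$, so the trigger keeps these two errors in balance. For $\beta>2$ and the value $D=10$ used by LG, it suffices that $\rho\le2.3/(4k-2)$. A refractory constant above $c_*\log D$ lowers the exponent, and a large enough one destroys the network.

**Generalization with finite data.** Now fix $N$ training inputs, so that $\Theta$ is the Gram matrix divided by $N$. Draw the teacher from the Gaussian process whose covariance is the tangent kernel. Add independent Gaussian label noise of variance $N\kappa_0\ge0$.

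We assume that the Gram matrix is invertible and that the functions $\Theta(\cdot,x_i)$ are linearly independent in $L^2$ of the test distribution. We also assume that $f_0$ does not almost surely lie in their span. Let $\mathcal E(T)$ be the mean test loss minus the Bayes risk, for a schedule fixed in advance.

**Theorem 6.** *Without regularization, $\mathcal E(T)\asymp1$.*

*(i) Let $\kappa_0=0$. Optimal schedules act on one interval, by a single pulse if $k=2$ and with pulses at most at $0$ and $T$ if $k>2$. They achieve $\mathcal E(T)\asymp(\log T/T)^{k/(k-1)}$. The best constant achieves $\mathcal E(T)\asymp(\log T/T)^{2k/(3k-2)}$.*

*(ii) Let $\kappa_0>0$. The optimal order is $\mathcal E(T)\asymp T^{-k/(k-1)}$, and it is attained by*
$$\lambda(t)=\frac{1}{2(k-1)\,t+k/\kappa_0}.$$
*If $\Theta$ has two distinct eigenvalues, then $\mathcal E$ is bounded away from zero over all constant parameters and all stopping times.*

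Part (ii) gives a setting in which a decaying schedule generalizes strictly better than every tuned constant, as LG observed in their experiments.

## 4 Discussion

In a wide deep network, the best way to regularize depends on whether the budget is known. If it is, the training loss is minimized by waiting, regularizing once, and then stopping. If it is not, a $1/t$ schedule gives the best rate, and AutoL2 finds the right coefficient from the training loss alone.

The results are limited to equation (1), so they leave out feature learning, SGD noise and learning rate schedules. With noiseless labels, the gain comes from removing the initial function, which can also be done by changing the initialization (Zhang et al., 2020). Theorem 5 needs a small $\lambda_0$, and for $\beta<2$ a large $D$. We have not determined the behavior outside this range. Under (3), AutoL2 is asymptotically slower than a constant tuned to the budget, so Theorem 5 does not explain its empirical advantage over a tuned constant.

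## References

- J. Ash and R. Adams. On warm-starting neural network training. *NeurIPS*, 2020.
- A. Bietti and F. Bach. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021.
- E. Boursier, S. Pesme and R.-A. Dragomir. A theoretical framework for grokking: interpolation followed by Riemannian norm minimisation. arXiv:2505.20172, 2025.
- G. Chen, Y. Li and Q. Lin. On the impacts of the random initialization in the neural tangent kernel theory. *NeurIPS*, 2024.
- R. Cominetti, J. Peypouquet and S. Sorin. Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization. *J. Differential Equations*, 2008.
- D. Ferbach, C. Paquette, G. Gidel, K. Everett and E. Paquette. Logarithmic-time schedules for scaling language models with momentum. arXiv:2602.05298, 2026.
- R. Ge, S. Kakade, R. Kidambi and P. Netrapalli. The step decay schedule. *NeurIPS*, 2019.
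- A. Golatkar, A. Achille and S. Soatto. Time matters in regularizing deep networks. *NeurIPS*, 2019.
- A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
- T. Kim. Grokking on interpolation fibers: kernel tracking and weight-decay clocks in deep nonlinear networks. arXiv:2612.44264, 2027.
- A. Lewkowycz and G. Gur-Ari. On the training dynamics of deep networks with $L_2$ regularization. *NeurIPS*, 2020.
- Z. Li and S. Arora. An exponential learning rate schedule for deep learning. *ICLR*, 2020.
- K. Lyu, J. Jin, Z. Li, S. Du, J. Lee and W. Hu. Dichotomy of early and late phase implicit biases can provably induce grokking. *ICLR*, 2024.
- G. Neu and L. Rosasco. Iterate averaging as regularization for stochastic gradient descent. *COLT*, 2018.
- A. Neubauer. On converse and saturation results for Tikhonov regularization of linear ill-posed problems. *SIAM J. Numer. Anal.*, 1997.
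- D. Saad and M. Rattray. Globally optimal parameters for on-line learning in multilayer neural networks. *Phys. Rev. Lett.*, 1997.
- M. Velikanov and D. Yarotsky. Explicit loss asymptotics in the gradient descent training of neural networks. *NeurIPS*, 2021.
- Y. Zhang, Z.-Q. J. Xu, T. Luo and Z. Ma. A type of generalization error induced by initialization in deep neural networks. *MSML*, 2020.

# Supplementary material

## A Details of theoretical results

We first prove three lemmas. Let $\nu$ be the spectral measure of $y$ with respect to $\Theta$. It has mass $\|y\|^2$, is carried by $(0,\|\Theta\|]$, and satisfies $B(u)=\int e^{-2\gamma u}d\nu(\gamma)$. Let $u(t)=\int_0^ta^p$.

**Lemma 1.** *Fix $T$ and a schedule. Put $\epsilon=a(T)$, $U=u(T)$ and $w(U-u(t))=\epsilon/a(t)$, with $w=0$ beyond $U$. Let $V\in[0,U]$ be a random variable with $\Pr(V>v)=w(v)$ almost everywhere. Then*
$$f_T-y=\epsilon e^{-U\Theta}f_0-r(\Theta)y,\qquad r(\gamma)=1-\int_0^U\gamma e^{-\gamma v}w(v)\,dv=\mathbb E\,e^{-\gamma V}, \tag{S1}$$
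$$\bar L(T)=\epsilon^2R(U)+Y,\qquad Y=\int r^2d\nu. \tag{S2}$$
*The triples $(\epsilon,U,w)$ that arise are exactly those for which $w:[0,U]\to[\epsilon,1]$ is nonincreasing and*
$$\int_0^Uw^p\,dv=\epsilon^pT. \tag{S3}$$
*Moreover $r(\gamma)\ge e^{-\gamma U}$ and $r(\gamma)\ge\frac12e^{-4\gamma\epsilon^pT}$.*

*Proof.* Variation of constants in (1) gives
$$f_T/\epsilon=e^{-U\Theta}f_0+\int_0^Ta^{p-1}\Theta e^{-(U-u(t))\Theta}y\,dt.$$
Substituting $v=U-u(t)$ gives (S1) and (S3). Equation (S2) follows because $f_0$ is centered. Conversely, a triple defines a schedule through $t(v)=\int_v^U(w/\epsilon)^p$.

The first lower bound holds because $V\le U$. By monotonicity and (S3), $v\Pr(V>v)^p\le\epsilon^pT$. Hence $\Pr(V>4\epsilon^pT)\le\frac12$, which gives the second. ∎

For a positive, piecewise constant $\lambda$, we use $\sigma=\log(1/a)$ as a clock. A prime on a quantity evolving along the run denotes $d/d\sigma$. Define
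$$\kappa=\frac{k\lambda}{a^p},\qquad \Phi(\kappa)=\int\Big(\frac{\kappa}{\kappa+\gamma}\Big)^2d\nu=\int_0^\infty xe^{-x}B\Big(\frac{x}{2\kappa}\Big)dx .$$
Then $u'=1/\kappa$, and $\kappa'=p\kappa$ while $\lambda$ is constant. Under (3), $\Phi(\kappa)\asymp\min(\kappa,1)^{\bar\beta}$.

**Lemma 2.** *Let $\lambda$ be positive, piecewise constant and nonincreasing.*

*(a) At all times, $Y\ge\Phi(\kappa)/9$ and $Y'\le2pY$.*

*(b) If $\lambda$ has been constant for the last $h$ units of $\sigma$, then $u\kappa\ge h$ and $Y\le(1+1/h)^2\Phi(\kappa)$.*

*(c) If in addition (3) holds with $\beta>2$, then $Y/\kappa^2\to\int\gamma^{-2}d\nu<\infty$ as $\kappa\to0$, uniformly over such schedules for fixed $h$.*

*Proof.* Put $z=\gamma/\kappa$. Equation (1) gives
$$r'=1-(1+z)r,\qquad r|_{\sigma=0}=1. \tag{S4}$$
Let $b=1/(1+p+z)$. While $\lambda$ is constant, $z'=-pz$, so
$$b'=pzb^2\le pb=1-(1+z)b.$$
When $\lambda$ drops, so does $b$. By comparison, $r\ge b\ge\frac1{3(1+z)}$. By (S4), the inequality $r\ge b$ is the same as $r'\le pr$. This proves (a).

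For (b), during the last $h$ units $\kappa$ was at most its present value, so $u\ge h/\kappa$. Likewise $z$ was at least its present value, so (S4) gives
$$r\le\frac1{1+z}+e^{-h(1+z)}\le\frac{1+1/h}{1+z}.$$

For (c), note that $\int\gamma^{-2}d\nu=4\int_0^\infty uB(u)\,du<\infty$. The bounds just proved give
$$\frac1{(1+p)\kappa+\gamma}\le\frac r\kappa\le\frac1\gamma+\frac{e^{-h\gamma/\kappa}}{\kappa}\le\frac{1+1/h}{\gamma},$$
and dominated convergence applies. ∎

The last lemma passes from the mean loss to a single run. Put $\hat R(u)=\|e^{-u\Theta}f_0\|^2$ and $\varphi(v)=\langle f_0,e^{-v\Theta}y\rangle$. By (S1), at any time
$$L=I+Y-2X,\qquad I=a^2\hat R(u),\qquad X=a\,\mathbb E_V\varphi(u+V).$$

**Lemma 3.** *Assume (3). For almost every $f_0$ we have $\hat R(u)\asymp(1+u)^{-\alpha}$, and the following hold uniformly over schedules and times.*

*(a) For each $\eta>0$ there are $u_0,c>0$ such that $|X|\le\eta\sqrt{IY}$ if $u\ge u_0$, and $L\ge c$ if $u\le u_0$. Consequently $L\asymp\bar L$.*

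*(b) For the schedules of Lemma 2 and $u\ge1$, we have $|X'|\le C(1+1/(u\kappa))\sqrt{IY}$.*

*Proof.* The covariance of $e^{-u\Theta}f_0$ has trace $R(u)$, and its norm is at most $\|\Theta e^{-2u\Theta}\|\le1/u$. Hence $\operatorname{Var}\hat R(u)\le2R(u)/u$, and
$$\Pr\big(|\hat R(u)/R(u)-1|>\tfrac12\big)=O(u^{\alpha-1}).$$
Borel–Cantelli along $u=2^j$, together with monotonicity, gives $\hat R\asymp R$.

Next,
$$\mathbb E\,(\partial_v^2\varphi)^2\le\int\gamma^5e^{-2\gamma v}d\nu\le Cv^{-5}B(v/2).$$
Let $\zeta=(\alpha+\beta)/2$. Since $\alpha<1$, the integral $\int_1^\infty v^{1+\zeta}|\partial_v^2\varphi|\,dv$ has finite mean. Both $\varphi$ and $\partial_v\varphi$ vanish at infinity. Integrating twice shows that almost surely
$$|\varphi(v)|+v|\partial_v\varphi(v)|=o(v^{-\zeta}). \tag{S5}$$
Since $Y\ge B(u)$, we have $\sqrt{IY}\ge c\,a\,u^{-\zeta}$ for $u\ge1$. This gives the bound on $X$.

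For $u\le u_0$ and any $s\ge0$, (S1) gives
$$\sqrt L\ge\sqrt{B(u_0)}-a\|f_0\|,\qquad \sqrt L\ge\|e^{-s\Theta}(f-y)\|\ge a\sqrt{\hat R(u_0+s)}-\sqrt{B(s)} .$$
Use the first inequality when $a\le\sqrt{B(u_0)}/(2\|f_0\|)$. Otherwise use the second with a large fixed $s$, which works because $\alpha<\beta$. Thus $L\ge c$.

Taking $\eta=\frac12$ gives $L\asymp I+Y\asymp\bar L$ for $u\ge u_0$. For $u\le u_0$, both losses lie between positive constants.

Finally, (S4) gives
$$X'=a\Big[\varphi(u)-2\,\mathbb E_V\varphi(u+V)+\frac2\kappa\,\mathbb E_V\partial_v\varphi(u+V)\Big],$$
and (b) follows from (S5). ∎

**Proof (Theorem 1).**

*Existence.* A single pulse at time $T$ with small $\epsilon$ has loss
$$\|y\|^2-2\epsilon\int(1-e^{-\gamma T})\,d\nu+O(\epsilon^2)<\|y\|^2.$$
On the other hand, every schedule has $1-r\le\gamma\epsilon\int_0^Ta^{p-1}\le\gamma\epsilon T$. So $\epsilon$ stays away from zero along a minimizing sequence. By Helly's selection theorem, a subsequence of the functions $a$ converges everywhere on $[0,T]$. The losses converge by dominated convergence. Making the limit right-continuous does not change its loss.

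Fix a minimizer with $\epsilon<1$, and put
$$g(v)=2\int r(\gamma)\,\gamma e^{-\gamma v}d\nu .$$
The first variation of $Y$ is $-\int g\,\delta w$. Since $r>0$, the function $g$ is positive and convex, with strictly negative derivative.

*The case $k=2$.* The law of $V$ is $\epsilon\delta_U+(1-\epsilon)\operatorname{Law}(V_1)$ for some $V_1\in[0,U]$. Constraint (S3) reads $\mathbb EV=\epsilon T$, and replacing $V_1$ by its mean preserves it. By Jensen's inequality, this replacement strictly lowers $r(\gamma)$ for every $\gamma>0$ unless $V_1$ is constant. So $V_1$ is a constant $v_1$. The schedule is one pulse, at time $t_1=U-v_1$.

*The case $k>2$.* By (S3), $\epsilon^pT\le U\le T$. The endpoints correspond to $w\equiv1$ and $w\equiv\epsilon$, that is, to a single pulse at time $0$ or $T$. Suppose that both inequalities are strict.

Keep $\epsilon$ and $U$ fixed, and minimize $Y$ over all measurable $w:[0,U]\to[\epsilon,1]$ with $\int w^p\le\epsilon^pT$. This relaxed problem is convex. It has a solution by weak compactness in $L^2$, and $w\equiv\epsilon$ is strictly feasible. So each solution has a Lagrange multiplier $\mu\ge0$ such that, for almost every $v$, the value $w(v)$ minimizes $\mu x^p-g(v)x$ over $x\in[\epsilon,1]$. Here $g$ is computed from that solution. It is still positive and decreasing, since $w\le1$ implies $r\ge e^{-\gamma U}$.

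If $\mu=0$ then $w\equiv1$, which is infeasible. Hence $\mu>0$, the constraint is tight, and
$$w=\max\big(\epsilon,\min(1,G)\big),\qquad G=\Big(\frac{g}{p\mu}\Big)^{1/(p-1)}. \tag{S6}$$
This function is nonincreasing, so it comes from a schedule. Our minimizer therefore also solves the relaxed problem and has the form (S6).

The set where $\epsilon<w<1$ is an interval with endpoints $v_2<v_1$, corresponding to times $t_2>t_1$. On it,
$$k\lambda=-a^p\,\partial_v\log w=-\frac{a^p}{p-1}\,\partial_v\log g.$$
Since $k(p-1)=k-2$ and $\Delta=r(\Theta)y$, this is (2). Continuity of $w$ excludes pulses in $(0,T)$.

*The window opens after time zero.* First suppose $w\equiv1$, for any $k\ge2$. Replace the last piece of $w$, of length $\delta$, by the value $\epsilon$ on a piece of length $\delta\epsilon^{-p}$. This preserves (S3), and changes the loss by
$$\delta\big[(\epsilon^{-p}-1)\,\epsilon^2\partial_uR(U)-(\epsilon^{1-p}-1)\,g(U)\big]+o(\delta).$$
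This is negative because $\partial_uR<0$. So $w\equiv1$ is not optimal. If $w\equiv\epsilon$, then $t_1=T>0$.

In the remaining cases, we can change $\int w^p$ by any small amount $\xi$ at a cost $-\mu\xi+o(\xi)$ in loss. For $k>2$, add a small smooth bump inside $(v_2,v_1)$. For $k=2$, move $v_1$, and set $\mu=g(v_1)$. Any other perturbation can thus be corrected to respect (S3). It follows that the first variation of $\bar L+\mu(\int w^p-\epsilon^pT)$ is nonnegative along every perturbation that keeps $w$ monotone and within its bounds.

Extending $w$ beyond $U$ by the value $\epsilon$ gives
$$\mu\epsilon^p\ge\epsilon g(U)-\epsilon^2\partial_uR(U).$$
For $k>2$ this implies $G(U)<\epsilon$. So for every $k$ we have $w=\epsilon$ on $(v_1,U]$ with $v_1<U$. There is no initial pulse, and $t_1=U-v_1>0$.

We can now also shorten the piece on which $w=\epsilon$. We can also vary $\epsilon$ in either direction, together with the value of $w$ on that piece. This gives two identities, valid whenever $t_1<T$:
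$$\mu\epsilon^p=\epsilon g(U)-\epsilon^2\partial_uR(U),\qquad p(T-t_1)\,\mu\epsilon^p=2\epsilon^2R(U)-\epsilon\int_{v_1}^Ug\,dv. \tag{S7}$$

*The window closes before time $T$.* Suppose $t_2=T$. We show that $Y\ge\frac14(1-\epsilon)^2\|y\|^2$. If the schedule is a single pulse at $T$, then $r\ge1-\epsilon$ and we are done.

Otherwise $k>2$, $G(0)\le1$, and $w=\max(\epsilon,G)$ is convex on $[0,U]$. Put
$$r_1(\gamma)=r(\gamma)-\epsilon e^{-\gamma U}=1-w(0)+\int_0^U|\partial_vw|\,e^{-\gamma v}dv .$$
Since $|\partial_vw|$ is nonincreasing, the substitution $x=\gamma v$ shows that $\gamma r_1(\gamma)$ is nondecreasing. Also $r_1\ge(1-\epsilon)e^{-\gamma U}$, so $(1-\epsilon)r\le r_1\le r$.

Let $\bar\nu=\nu/\|y\|^2$. Chebyshev's association inequality gives
$$1-\frac{g(v)}{g(0)}\ge(1-\epsilon)\frac{\int\gamma r_1(1-e^{-\gamma v})\,d\bar\nu}{\int\gamma r_1\,d\bar\nu}\ge(1-\epsilon)\int(1-e^{-\gamma v})\,d\bar\nu .$$
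Because $G(v)\le g(v)/g(0)$, the right side is a lower bound for $1-w(v)$ at every $v\ge0$. Therefore
$$r(\gamma)=\int_0^\infty\gamma e^{-\gamma v}(1-w)\,dv\ge(1-\epsilon)\int\frac{\tilde\gamma}{\gamma+\tilde\gamma}\,d\bar\nu(\tilde\gamma).$$
By symmetry in $\gamma$ and $\tilde\gamma$, we get $\int r\,d\bar\nu\ge(1-\epsilon)/2$. Jensen's inequality finishes the proof. ∎

**Proof (Theorem 2).** By Lemma 1, every schedule has
$$\bar L(T)\ge\epsilon^2R(T)+\tfrac14B(4\epsilon^pT).$$
A single pulse at time $T/2$ has $U\ge T/2$ and $V\ge\epsilon^pT/2$, so
$$\bar L(T)\le\epsilon^2R(T/2)+B(\epsilon^pT/2).$$
At $\epsilon_T=T^{-(\beta-\alpha)/(2+p\beta)}$, all four terms are of order $T^{-\chi(\beta)}$. In the lower bound, one term increases with $\epsilon$ and the other decreases. This proves the rate.

It also shows that every minimizer has $\epsilon\asymp\epsilon_T\to0$. Put $\bar I=\epsilon^2R(U)$. Then $\bar I\asymp T^{-\chi(\beta)}$, $U\asymp T$ and $Y=O(\bar I)$. Theorem 1 gives $t_2<T$ for large $T$, so (S7) applies.

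Now let $R(u)\sim cu^{-\alpha}$. Since $R$ is convex, $-U\partial_uR(U)/R(U)\to\alpha$.

We claim that $v_1=O(\epsilon T)$. This is clear if $v_1\le8\epsilon^pT$, which always holds for $k=2$. Otherwise Lemma 1 gives $r\ge\frac12e^{-\gamma v_1/2}$. With $xe^{-x}\le e^{-x/2}$, this yields $v_1g(v_1)\le4Y$. By (S6) and (S7),
$$\epsilon g(v_1)=p\mu\epsilon^p\ge-\epsilon^2\partial_uR(U)\ge c\bar I/T.$$
The claim follows, and so $t_1=U-v_1\sim U$.

Since $\Pr(V\le v_1)=1-\epsilon$, we have $r\ge(1-\epsilon)e^{-\gamma v_1}$. Hence
$$t_1g(U)\le\int_{v_1}^Ug\,dv\le2\int re^{-\gamma v_1}d\nu\le\frac{2Y}{1-\epsilon}=O(\bar I).$$
Eliminate $\mu$ from (S7) and divide by $\bar I$. The terms containing $g$ are $O(\epsilon)$, which leaves $p\alpha(T-t_1)/t_1\to2$. Thus $t_1/T\to p\alpha/(2+p\alpha)$, which is the stated limit. ∎

## B Details of applications

**Proof (Theorem 3).** Let $\sigma=k\lambda T$. If $\sigma\le1$, then $\bar L\ge e^{-2}R(T)$, which is of larger order than the claimed optimum.

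If $\sigma\ge1$, then $U=(1-e^{-p\sigma})T/(p\sigma)\asymp T/\sigma$ and $\kappa=e^{p\sigma}\sigma/T$. Lemma 2 gives
$$\bar L(T)\asymp e^{-2\sigma}(1+T/\sigma)^{-\alpha}+\min\big(1,e^{p\sigma}\sigma/T\big)^{\bar\beta}.$$
At $\sigma_T=\frac{\bar\beta-\alpha}{2+p\bar\beta}\log(T/\log T)$, both terms are of order $(\log T/T)^{\chi(\bar\beta)}$. The logarithmic derivative of the first term in $\sigma$ is at most $-1$. That of the second is at least $p\bar\beta$ until the term reaches $1$. So this order is optimal, and every minimizer has $\sigma=\sigma_T+O(1)$. ∎

**Proof (Theorem 4).** By Lemma 3(a), it suffices to rule out $\bar L(t)=o(t^{-\psi})$ for every deterministic schedule. Suppose it holds.

Since $Y\ge B(u)$, we have $u\to\infty$. By (S2), $a^2\le C\bar L\,u^\alpha$ for large $t$. Using $du/dt=a^p$,
$$\frac{d}{dt}u^{1-p\alpha/2}\le C\bar L^{p/2}=o(t^{-p\psi/2}).$$
We have $1-p\psi/2=(1-p\alpha/2)\,\psi/\bar\beta>0$. Integration gives $u=o(t^{\psi/\bar\beta})$, and therefore $\bar L=o(u^{-\bar\beta})$. If $\beta<2$, this contradicts $Y\ge B(u)$.

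If $\beta>2$, let $m=\int(1-r)\,d\nu$, which tends to $\|y\|^2$. By (1), $m/a$ is absolutely continuous, also across pulses, and for large $t$
$$\frac{d}{du}\log\frac ma=\frac1m\int\gamma r\,d\nu\le C\sqrt Y=o(1/u).$$
Hence $a=u^{-o(1)}$, and $\bar L\ge a^2R(u)=u^{-\alpha-o(1)}$. This contradicts $\bar L=o(u^{-2})$. ∎

**Proof (Theorem 5).** Fix $f_0$ as in Lemma 3. Let $\tau_j\ge k\rho$ be the length of stage $j$ on the clock $\sigma$. Put
$$\delta=\frac{\bar\beta-\alpha}2,\qquad q=1+p\delta,\qquad\tau_*=kc_*\log D=\frac{\delta\log D}{q},\qquad\tau_A=\max(\tau_*,k\rho).$$
The balance between the two errors is measured by $x=\log(a\kappa^{-\delta})$. Within a stage $x'=-q$, and between stages $x$ jumps by $q\tau_*$. If $x_j$ is its value at the start of stage $j$, then
$$x_{j+1}=x_j-q(\tau_j-\tau_*),\qquad \kappa^q=k\lambda e^{-px}. \tag{S8}$$
The main task is to prove
$$\sum_{i<j}\tau_i=j\tau_A+O(1). \tag{S9}$$
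The constants chosen in Steps 1–3 do not depend on $\lambda_0$.

*Step 1: the bias rebounds.* We choose $h,\ell,\eta>0$ and $\bar\kappa\le1$ with $h+\ell<\tau_*$ and the following property. If $\sigma$ is at least $h$ into a stage, and continuing the stage gives $\kappa(\sigma+\ell)\le\bar\kappa$, then
$$Y(\sigma+\ell)\ge(1+3\eta)^2\,Y(\sigma).$$

If $\beta<2$, take $h=\eta=\bar\kappa=1$. By Lemma 2(a,b), the ratio of the two values of $Y$ is at least $ce^{p\beta\ell}$. So a large deterministic $\ell$ works. Define $D_0$ by $kc_*\log D_0=1+\ell$.

If $\beta>2$, take $h=\ell=\tau_*/3$, for any $D>1$. By Lemma 2(c), the ratio tends to $e^{2p\ell}>1$ as $\kappa\to0$. So small $\eta$ and $\bar\kappa$ work.

*Step 2: stages are not too long.* At least $h$ into a stage we have $u\ge h/\kappa$. If also $\kappa\le1$, then
$$I/Y\le Ca^2\kappa^{\alpha-\bar\beta}=Ce^{2x}.$$
So there is a constant $x_-$ such that $x\le x_-$ implies $I\le\eta^2Y$. At such a time, under the conditions of Step 1, monotonicity of $I$ gives
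$$\sqrt{L(\sigma+\ell)}\ge\sqrt{Y(\sigma+\ell)}-\sqrt{I(\sigma)}\ge(1+2\eta)\sqrt{Y(\sigma)}>\sqrt{L(\sigma)}.$$
The trigger condition then holds at $\sigma+\ell$. It follows that
$$\tau_j\le\bar\tau_j:=\tau_A+(x_j-x_-)^+/q,$$
provided that continuing stage $j$ to length $\bar\tau_j$ keeps $\kappa\le\bar\kappa$.

We verify this proviso by induction, together with the bound
$$x_j\ge x_--jq(\tau_A-\tau_*). \tag{S10}$$
For small $\lambda_0$ we have $x_0=-\delta\log(k\lambda_0)\ge x_-$. Assume (S10) for $j$. Up to length $\bar\tau_j$, we have $x\ge\min(x_j,x_-)-q\tau_A$. By (S8) and the identity $\log D+pq\tau_*=q\log D$,
$$\kappa^q\le C\lambda_0\,e^{-jq(\log D-p\tau_A)}.$$
The hypothesis $2(k-1)c_A<1$ says that $p\tau_A<\log D$. So $\kappa\le\bar\kappa$ when $\lambda_0$ is small, uniformly in $j$. Hence $\tau_j\le\bar\tau_j$, and (S8) gives (S10) for $j+1$.

By (S8), inequality (S10) is the upper bound in (S9). If $k\rho\ge\tau_*$, the lower bound follows from $\tau_j\ge k\rho$. In Steps 3 and 4 we assume $k\rho<\tau_*$, and must show that $x_j$ is bounded above.

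*Step 3: no trigger while the initial function dominates.* We claim that for a large constant $K$ the following holds. If $\sigma$ is at least $k\rho$ into a stage and $I(\sigma)\ge KY(\sigma)$, then $L(\sigma)$ is the running minimum. Note that $L(\sigma)\le(1+K^{-1/2})^2I(\sigma)$.

Apply Lemma 3(a) with a parameter $\eta_1$ such that $(1-\eta_1^2)e^{k\rho}>1$. Consider an earlier time $s$.

- If $s\ge\sigma-k\rho/2$, Lemma 2(a,b) gives $Y(s)\le CY(\sigma)\le CI(s)/K$ and $u\kappa\ge k\rho/2$. Also $u\ge1$ when $\lambda_0$ is small. By Lemmas 2(a) and 3(b), $L'\le-2I+2pY+C\sqrt{IY}<0$ on this interval when $K$ is large.
- If $s<\sigma-k\rho/2$ and $u(s)\ge u_0$, then $L(s)\ge(1-\eta_1^2)I(s)\ge(1-\eta_1^2)e^{k\rho}I(\sigma)$. This exceeds $L(\sigma)$ when $K$ is large.
- If $u(s)\le u_0$, then $L(s)$ is at least a positive constant. On the other hand $u(\sigma)\ge c/\lambda_0$, so $L(\sigma)\le4\hat R(c/\lambda_0)$. This is smaller when $\lambda_0$ is small.

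The claim follows. By continuity, $I\le KY$ at the end of every stage.

*Step 4: stages are not too short.* Let $M_j=\max_{i\le j}x_i$, and let $\kappa_i$ be the value of $\kappa$ at the start of stage $i$. That stage adds at most $1/(p\kappa_i)$ to $u$. So at the end of stage $j$, (S8) gives
$$u\kappa\le\frac1p\sum_{i\le j}\big(D^{i-j}e^{p(x_i-x)}\big)^{1/q}\le Ce^{p(M_j-x)/q}.$$
At that time, $I\le KY$ and Lemma 2(b) give $a^2u^{-\alpha}\le C\kappa^{\bar\beta}$. Equivalently, $e^{2x}\le C(u\kappa)^\alpha$. Combining the two bounds,
$$x_{j+1}=x+q\tau_*\le C+\frac{p\alpha}{2q+p\alpha}\,M_j .$$
The coefficient of $M_j$ is less than one, so $M_j$ is bounded. This completes the proof of (S9).

*Step 5: the rates.* By (S9), the $\tau_j$ lie between positive constants. Stage $j$ therefore lasts a real time of order $D^j$, and $t\asymp D^j$ throughout it for $j\ge1$. Thus
$$\lambda\asymp1/t,\qquad a\asymp t^{-kc_A},\qquad \kappa\asymp1/u\asymp t^{-(1-2(k-1)c_A)}.$$
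Lemma 2(a) gives $Y\ge c\kappa^{\bar\beta}$. Lemma 2(b) at the end of the preceding stage, followed by $Y'\le2pY$, gives $Y\le C\kappa^{\bar\beta}$. Also $I\asymp e^{2x}\kappa^{\bar\beta}$, and $x$ is bounded above. By Lemma 3(a), $L\asymp\kappa^{\bar\beta}$. For $c_A=c_*$, the exponent equals $\psi$.

*Collapse.* Suppose $2(k-1)\rho>\log D$. Either some stage never ends, or $\kappa_{j+1}\ge\kappa_je^{pk\rho}/D$ for all $j$. In both cases $\kappa\to\infty$ and $\sigma\to\infty$. By (S4),
$$(1-r)'\le\|\Theta\|/\kappa-(1-r),$$
so $r\to1$ uniformly in $\gamma$. Since $a\to0$, (S1) gives $f_t\to0$. ∎

**Proof (Theorem 6).** Let $\Pi$ map a function to the kernel interpolant of its values on the training set. Equation (1) holds at test inputs as well, and its kernel term lies in the range of $\Pi$. Hence
$$f_T=\epsilon\big[(1-\Pi)f_0+\Pi e^{-U\Theta}f_0\big]+\Pi\,(1-r(\Theta))\,y .$$
The posterior mean of the teacher is $\Pi\,\Theta(\Theta+\kappa_0)^{-1}y$, and $\mathcal E$ is the mean squared test distance from $f_T$ to it. The coordinates of $y$ in an eigenbasis of $\Theta$ are centered, mutually independent, and independent of $f_0$. So, with $\gamma_i$ the eigenvalues,
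$$\mathcal E(T)=\epsilon^2\tilde R(U)+\sum_{i=1}^N\nu_i\Big(r(\gamma_i)-\frac{\kappa_0}{\kappa_0+\gamma_i}\Big)^2,\qquad\nu_i>0 .$$
Here $\tilde R(U)$ is the mean squared test norm of the bracket. It is continuous and bounded. It is at least the mean squared distance from $f_0$ to the range of $\Pi$, which is positive. Thus $\tilde R\asymp1$, which settles the unregularized case.

(i) For $\kappa_0=0$, the objective has the form (S2). The existence argument, the Jensen argument and the derivation of (S6) used only continuity of $R$, so they give the stated shape.

The two bounds in the proof of Theorem 2 now have the form $\epsilon^2+e^{-c\epsilon^pT}$, up to constant factors and with different values of $c$. For each $c>0$, the minimum over $\epsilon$ is of order $(\log T/T)^{2/p}$, and $2/p=k/(k-1)$. For constant $\lambda$, the proof of Theorem 3 applies with $\alpha=0$ and $\bar\beta=2$. It gives the exponent $2/(1+p)=2k/(3k-2)$.

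(ii) The stated schedule has $a^{-p}=1+p\kappa_0t$ and $\kappa\equiv\kappa_0$. By (S4), $|r(\gamma)-\kappa_0/(\kappa_0+\gamma)|\le a$. Hence $\mathcal E(T)\asymp a(T)^2\asymp T^{-2/p}$.

Conversely, every schedule has $w(v)\le(\epsilon^pT/v)^{1/p}$. If $\epsilon^pT$ is below a small constant, then every $r(\gamma_i)$ is close to $1$ and $\mathcal E\ge c$. Otherwise $\mathcal E\ge c\epsilon^2\ge cT^{-2/p}$.

Finally, suppose $\mathcal E\to0$ along a sequence of constant parameters and stopping times. Then $\epsilon\to0$. For constant $\lambda$,
$$w(v)=(1+p\kappa v)^{-1/p}\quad\text{on }[0,U],$$
where $\kappa$ is the final value. Extending this formula to all $v\ge0$ changes $r$ by at most $\epsilon$.

Pass to a subsequence along which $\kappa$ converges in $[0,\infty]$. The limits $0$ and $\infty$ would give $r\to0$ and $r\to1$, so the limit is finite and positive. For the limiting $w$, we must have $\gamma r/(1-r)=\kappa_0$ at every eigenvalue. But
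$$\frac{\gamma\,r(\gamma)}{1-r(\gamma)}=\frac{\int_0^\infty\frac{\kappa}{1+p\kappa v}\,w(v)e^{-\gamma v}dv}{\int_0^\infty w(v)e^{-\gamma v}dv}.$$
The derivative of this weighted mean in $\gamma$ is minus the covariance of $v$ with a strictly decreasing function of $v$, so it is positive. The ratio therefore cannot equal $\kappa_0$ at two distinct eigenvalues, a contradiction. ∎
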